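# Do Separate Partial Transport Plans Cover the Target? Sharp Bounds for Multi-Source Partial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The MS-WARMPOT algorithm solves one partial optimal transport problem for each of $K$ source domains, and each problem selects its own part of a common target. We ask how much of the target can be missed by all $K$ plans when the pooled sources can be transported to it at cost $\varepsilon$. For two sources, the worst case is exactly $2\varepsilon$ for small $\varepsilon$. For three sources, it is asymptotic to $\log\varphi/(3\log(1/\varepsilon))$, where $\varphi$ is the golden ratio. Giving the three separate problems $1/\rho>1$ times more capacity restores a power law, with sharp exponent $\log r/\log(\varphi r)$, where $r=3/\rho-2$. For every $K\ge3$, we determine the worst case up to constant factors in terms of a one-player stochastic game. The upper bounds hold for every metric cost, and the two- and three-source bounds are attained on the real line.

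## 1 Introduction

In multi-source partial domain adaptation (MSPDA), each source may contain only some of the target classes, and the sources are assumed to cover the target jointly. Naram et al. (2026) propose an algorithm for this setting, MS-WARMPOT, that aligns each source with a fraction $\alpha_k$ of the target by partial optimal transport. For a fixed hypothesis, the $K$ transport problems do not interact. Several sources may therefore spend their capacity on the same target samples and leave others unmatched. The bound of Naram et al. (2026) charges this to a total variation term, which their training objective omits.

This raises a basic question: *if the sources jointly cover the target, do their separately computed plans cover it too?* We measure joint coverage by the transport cost $\varepsilon$ of the pooled sources, which is the baseline against which MS-WARMPOT is evaluated. The answer changes abruptly between two and three sources.

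Our contributions are the following:

- With two sources, the missed target mass is at most $2\varepsilon$, and the constant is optimal.
- With three or more sources, the worst-case missed mass is of order $1/\log(1/\varepsilon)$. For three sources, we find the leading constant.
- Any fixed amount of extra capacity turns the logarithm into a power. We characterize the sharp exponent for every $K$ and compute it for $K=3$ and for $K\to\infty$.
- Tuning the $\alpha_k$ cannot repair our lower-bound instances. The effect is confined to the target side, since the separately selected source weights are as good as the pooled sources.

## 2 Literature Review

Optimal transport bounds for domain adaptation were given by Courty et al. (2017) and Redko et al. (2017). Turrisi et al. (2022) transport a weighted mixture of sources. Naram et al. (2025) derive bounds and source weights from partial transport with one source, and Naram et al. (2026) extend them to $K$ separate plans. The latter is the closest work to ours. Its bound contains the uncovered target mass but does not estimate it.

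The Lagrangian form of partial transport and its active regions were studied by Caffarelli & McCann (2010) and Figalli (2010). Dávila & Kim (2015) quantify how the active region of one problem moves with the transported mass. For metric costs, the dual description by a Lipschitz potential is known (Barrett & Prigozhin, 2009; Wang et al., 2025), and we recall it in Lemma A.1. Tripathi et al. (2026) allow pointwise rejection costs within one problem. Multi-marginal partial transport (Kitagawa & Pass, 2014) and simultaneous transport (Wang & Zhang, 2022; Gazdieva et al., 2026) involve several sources but optimize them jointly. We know of no earlier comparison between the union of separately chosen active regions and the pooled cost.

Comparing an algorithm that has extra capacity with an optimum that does not is standard in online transportation (Kalyanasundaram & Pruhs, 2000; Caragiannis et al., 2016; Arndt et al., 2023). Our lower bounds borrow from that literature the use of geometrically spaced points on lines and trees. There, requests arrive in sequence and compete for one pool of capacity. Here, every plan is an offline optimum. Bounding the value of a game by a supersolution is the classical method of Dubins & Savage (1965).

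## 3 Theoretical Results

Section 3.1 defines the missed mass. Section 3.2 treats two and three sources, and Section 3.3 treats general $K$. Section 3.4 examines the roles of the $\alpha_k$ and of the source weights.

### 3.1 Problem Setup

Let $\mathcal X$ be a finite set with a pseudometric $c$. Let $Q$ be a probability measure on $\mathcal X$, and let $\mu_1,\dots,\mu_K$ be measures of mass at least one. We write $\mu(F)=\sum_x\mu(x)F(x)$.

In MS-WARMPOT with hypothesis $w=g\circ f$, the set $\mathcal X$ consists of the labeled source samples and the target samples with their predicted labels. The measure $Q$ is the empirical target distribution, and $\mu_k=P_k/\beta_k$ is the $k$th empirical source distribution inflated by $1/\beta_k$. The cost is $\zeta\gamma\|f(x)-f(\tilde x)\|+\ell(y,\tilde y)$.

A *plan* from $\mu$ to $Q$ is a nonnegative matrix $\Pi$ whose marginals satisfy $p\le\mu$ and $q\le Q$. Its mass is $|\Pi|$ and its cost is $\langle c,\Pi\rangle$. The partial Wasserstein distance $\mathbb{PW}_\alpha(\mu,Q)$ is the least cost of a plan of mass $\alpha$.

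**Definition 3.1.** For $t\ge0$, let
$$E_t(\mu,Q)=\min_\Pi\{\langle c,\Pi\rangle+t(1-|\Pi|)\}=\min_\alpha\{\mathbb{PW}_\alpha(\mu,Q)+t(1-\alpha)\}.\tag{1}$$
A minimizing plan is called *optimal at price $t$*.

The map $\alpha\mapsto\mathbb{PW}_\alpha$ is convex, nondecreasing and piecewise linear. Hence every optimal plan for $\mathbb{PW}_\alpha$ is optimal at the price given by the left derivative at $\alpha$. A plan that is optimal at price $t$ moves no mass farther than $t$.

Given plans $\Pi_k$ from $\mu_k$ to $Q$, with marginals $p_k$ and $q_k$, define the *missed mass*
$$M=\sum_{y\in\mathcal X}\Big(Q(y)-\max_kq_k(y)\Big).\tag{2}$$
This is the remainder when the $K$ plans are used together to bound the empirical target loss $L_{\tilde{\boldsymbol z}}(w)$, as the following variant of Naram et al. (2026, Theorem 3.2) shows.

**Proposition 3.2.** *Let $\ell$ be a metric with values in $[0,1]$ that is $\zeta$-Lipschitz in each argument, and let $\mathcal G$ be a set of $\gamma$-Lipschitz classifiers. If each $\Pi_k$ attains $\mathbb{PW}_{\alpha_k}(\mu_k,Q)$ and has source weights $p_i^{(k)}$, then*
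$$L_{\tilde{\boldsymbol z}}(w)\le\sum_k\mathbb{PW}_{\alpha_k}(\mu_k,Q)+M+\inf_{g'\in\mathcal G}\Big\{\sum_{k,i}p^{(k)}_i\ell\big(g'(f(x_i^{(k)})),y_i^{(k)}\big)+L_{\tilde{\boldsymbol z}}(g'\circ f)\Big\}.$$

The proof is in Appendix A. We compare $M$ with the transport cost of the pooled source $\bar\mu=\frac1K\sum_k\mu_k$.

**Definition 3.3.** For $\rho\in(0,1]$, let $\omega_{K,\rho}(\varepsilon)$ be the supremum of $M$ over all instances with
$$E_1(\rho\bar\mu,Q)\le\varepsilon$$
and all plans $\Pi_k$ that are optimal at prices $t_k\ge1$.

Rescaling $c$ shows that plans with prices $t_k\ge t>0$ always satisfy $M\le\omega_{K,\rho}(E_t(\rho\bar\mu,Q)/t)$. The case $\rho=1$ compares separate and pooled alignment at the same $\beta_k$. For $\rho<1$, the separate problems have $1/\rho$ times the capacity of the pooled one. No vanishing bound is possible for $\rho>1$: if each $\mu_k$ equals $Q/\rho$ plus a distant atom, then $\varepsilon=0$ and $M=1-1/\rho$ at price one.

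Asymptotic statements refer to $\varepsilon\to0$. The symbol $\asymp$ denotes equality up to positive factors that depend only on $K$ and $\rho$.

### 3.2 Bounds for Two and Three Sources

**Theorem 3.4.** *Let $\varphi=(1+\sqrt5)/2$.*

*(i) For all $\rho\in(0,1]$, we have $\omega_{2,\rho}(\varepsilon)\le2\varepsilon$, with equality when $2\varepsilon\le\rho/(2+\rho)$.*

*(ii) Without extra capacity,*
$$\omega_{3,1}(\varepsilon)=\frac{\log\varphi+o(1)}{3\log(1/\varepsilon)}.$$

*(iii) For $\rho<1$ and $r=3/\rho-2$,*
$$\omega_{3,\rho}(\varepsilon)\asymp\varepsilon^{\log r/\log(\varphi r)}.$$

*All three lower bounds hold already for measures on the real line.*

The proof is in Appendix D, and its idea is as follows. Each transport problem has a $1$-Lipschitz dual potential $u_k\ge0$. It vanishes at unmatched target points and is at least one where source $k$ has spare capacity. When we pass from a target point to its partner under plan $k$, the potential $u_k$ rises by the distance traveled, and each other potential falls by at most that distance.

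With two sources, $u_1+u_2$ cannot decrease under such a step. Chains of partners therefore cannot lead from spare capacity to the vicinity of a missed point. With three sources, two potentials can fall while one rises, and the vector of potentials can shrink geometrically.

### 3.3 Bounds for Any Number of Sources

These steps define a game. From now on, $\|\cdot\|$ is the maximum norm on $\mathbb R^K$, the vectors $e_k$ are the standard basis, and $\mathbf 1$ is the all-ones vector. For $v,v'\in\mathbb R_+^K$, write
$$v\to_kv'\quad\text{if}\quad v'_k-v_k=\|v'-v\|.\tag{3}$$
In each round, the game ends with probability $1-\rho$. Otherwise, an index $k$ is drawn uniformly, and the player replaces the state $v$ by any $v'$ with $v\to_kv'$. Let $\sigma(\delta)$ be the supremum of the probability of reaching $\|v\|\le\delta$ from $e_1$.

For $m\ge2$, let $\lambda_m\in(1,2)$ solve $\lambda^{-1}+\dots+\lambda^{-m}=1$. Thus $\lambda_2=\varphi$, $\lambda_3$ is the tribonacci constant, and $\lambda_m\uparrow2$.

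**Theorem 3.5.** *Let $K\ge3$.*

*(i) For $\rho<1$, there is a number $a=a(K,\rho)$ such that $\sigma(\delta)\asymp\delta^a$ as $\delta\to0$, and*
$$\omega_{K,\rho}(\varepsilon)\asymp\varepsilon^{a/(1+a)}.$$
*With $r_m=(K/\rho-m)/(K-m)$, it satisfies*
$$\frac{\log(1/\rho)}{\log\lambda_{K-1}}\le a\le\min_{2\le m<K}\frac{\log r_m}{\log\lambda_m}.\tag{4}$$

*(ii) For $\rho=1$,*
$$\max_{2\le m<K}\Big(1-\frac mK\Big)\log\lambda_m-o(1)\le\omega_{K,1}(\varepsilon)\log\frac1\varepsilon\le\log\lambda_{K-1}+o(1).\tag{5}$$

The proof is in Appendix D. Taking $m=K-1$ in (4) gives $a\sim\log(1/\rho)/\log\lambda_{K-1}$ as $\rho\to0$. Taking $m=\lfloor\sqrt K\rfloor$ shows that $a\to\log_2(1/\rho)$ as $K\to\infty$, and that both constants in (5) tend to $\log2$. For fixed $K\ge4$, we do not have a closed form for $a$, nor the leading constant at $\rho=1$.

### 3.4 The Transported Fractions and the Source Weights

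One can force $M=0$ by setting $\alpha_k=1$, as in the experiments of Naram et al. (2026). In our instances, this only replaces missing partners by distant ones.

**Theorem 3.6.** *For $K\ge3$, the lower bounds on $\omega_{K,\rho}(\varepsilon)$ in Theorems 3.4 and 3.5 are attained by instances with $\mathbb{PW}_1(\rho\bar\mu,Q)\le\varepsilon$ and $M=Q(Z)$, where the set $Z$ has the following property. For every $k$, every $\alpha\in(0,1]$ and every optimal plan for $\mathbb{PW}_\alpha(\mu_k,Q)$, all mass delivered to $Z$ travels a distance of at least one. For rational $\rho$, the measures can be taken empirical, with a common $\beta_k$.*

The proof is in Appendices C and D. In particular, the lower bounds do not depend on how ties are broken. The source marginals behave differently.

**Proposition 3.7.** *If each $\Pi_k$ is optimal at a price $t_k\ge t$, then*
$$E_t\Big(\sum_kp_k,Q\Big)=E_t\Big(\sum_k\mu_k,Q\Big)\le E_t(\rho\bar\mu,Q).$$

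The proof is in Appendix A. The statement is an analogue of the nesting of optimal server sets in metric matching (Kalyanasundaram & Pruhs, 1993). It says that the separate problems select enough source samples, even when they pair them badly with the target. Our lower bounds therefore concern the alignment, and are not lower bounds on the risk of the trained classifier.

## 4 Algorithm: Setting the Parameters of MS-WARMPOT

The results give a parameter rule with a coverage guarantee. Fix a price $t$, and fix inflation parameters for which the pooled sources satisfy $E_t\le t\varepsilon$. Multiply every $\beta_k$ by $\rho<1$, and then choose each $\alpha_k$ by minimizing (1). The $K$ problems remain independent.

**Corollary 4.1.** *Let $\rho<1$ and $a_0=\log_2(1/\rho)$. For every $K$ and every $\varepsilon\in(0,1]$, this rule gives*
$$M\le\big(2+\max\{1,a_0\}\big)\,\varepsilon^{a_0/(1+a_0)}.$$
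*No larger exponent is valid for all $K$.*

For example, halving every $\beta_k$ guarantees $M\le3\sqrt\varepsilon$, whatever the number of sources, the sample sizes and the feature dimension. With three sources, the exponent improves to $\log4/\log(4\varphi)\approx0.742$. These guarantees concern exact plans at a given hypothesis. We have not studied their effect on training.

## 5 Example

The following instance on the real line exhibits the rate in Theorem 3.4(ii). The target has $3n+1$ samples: one at $0$, and three at each of $\varphi,\varphi^2,\dots,\varphi^n$. Let $t=\varphi^{n-1}$.

Each of the three sources has $n+1$ samples of capacity $3/(3n+1)$. For $i=1,\dots,n$, the source $k\equiv i\pmod 3$ has a sample at $\varphi^{i-1}$, and the other two have one at $\varphi^i$. The source $k\equiv n+1$ has its last sample at $\varphi^n$, and the other two have theirs at $-t$.

Apart from the two outliers at $-t$, the pooled sample is the target sample with one point moved from $0$ to $1$. Hence $E_t(\bar\mu,Q)/t\le\varphi^{1-n}/(3n+1)$.

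Now let each source send its $i$th sample to $\varphi^i$ for $i\le n$. These plans are optimal at price $t$. Indeed, since $\varphi^i-\varphi^{i-1}=\varphi^{i-1}-\varphi^{i-3}$, Lemma A.1 applies with
$$u_k(x)=\min\big\{t,\ \operatorname{dist}\big(x,\{0\}\cup\{\varphi^i:i\ge1,\ i\equiv k\}\big)\big\}.$$
All three plans miss the sample at $0$. For $n=33$, they miss one percent of the target, while the normalized pooled cost is at most $2.1\times10^{-9}$.

## A Duality and Proofs of Propositions 3.2 and 3.7

The following lemma is standard. We prove it in the form that we need.

**Lemma A.1.** *We have $E_t(\mu,Q)=\max_\psi(Q-\mu)(\psi)$, where the maximum is over $1$-Lipschitz $\psi:\mathcal X\to[0,t]$. A plan $\Pi$ is optimal at price $t$ if and only if there is a $1$-Lipschitz potential $u:\mathcal X\to[0,t]$ such that*

*(a) $u(x)-u(y)=c(x,y)$ whenever $\Pi(x,y)>0$;*

*(b) $u(y)=0$ whenever $q(y)<Q(y)$;*

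*(c) $u(x)=t$ whenever $p(x)<\mu(x)$.*

*Proof.* For every plan and every $1$-Lipschitz $u:\mathcal X\to[0,t]$,
$$\langle c,\Pi\rangle+t(1-|\Pi|)=(Q-\mu)(t-u)+\sum_{x,y}\Pi(x,y)\big[c(x,y)-u(x)+u(y)\big]+(Q-q)(u)+(\mu-p)(t-u).$$
The last three terms are nonnegative, and they vanish exactly under (a)–(c). It remains to find $u$ with $(Q-\mu)(t-u)\ge E_t(\mu,Q)$.

By linear programming duality, $E_t(\mu,Q)=t-\mu(A)-Q(B)$ for some functions $A,B\ge0$ with $A(x)+B(y)\ge t-c(x,y)$. Set $u(x)=\min\{t,\min_y(B(y)+c(x,y))\}$. This function is $1$-Lipschitz, with $0\le u\le B$ and $0\le t-u\le A$, which gives the required inequality. ∎

*Proof of Proposition 3.2.* Let $w'=g'\circ f$. For a source sample $(x,y)$ and a target sample $(\tilde x,\tilde y)$ with its true label,
$$\ell(w(\tilde x),\tilde y)\le\big[\ell(w(\tilde x),y)+\ell(w'(x),w'(\tilde x))\big]+\ell(w'(x),y)+\ell(w'(\tilde x),\tilde y).$$
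The bracket is at most the transport cost of the pair. For each target sample, keep the column of one plan that attains the maximum in (2), and sum the inequality against the kept entries. The remaining target mass is $M$, and it has loss at most one. Restoring the discarded entries can only increase the transport and source terms. ∎

*Proof of Proposition 3.7.* Since $E_t$ is nonincreasing in its first argument, it suffices to show that $E_t(\sum_k p_k,Q)\le E_t(\sum_k\mu_k,Q)$. Let $\psi$ attain the dual maximum for $\sum_kp_k$. Let $u_k$ be a potential for $\Pi_k$, and set
$$h_k=(\psi-t_k+u_k)_+,\qquad h=\max_kh_k.$$
By (b), $h_k$ vanishes where $q_k<Q$. By (a), $h_k(y)\le h_k(x)$ whenever $\Pi_k(x,y)>0$. Hence $Q(h_k)=q_k(h_k)\le p_k(h)$, and so $Q(h)\le\sum_kp_k(h)$.

The function $\psi-h=\min\{\psi,\min_k(t_k-u_k)\}$ is $1$-Lipschitz with values in $[0,t]$. By (c), it vanishes wherever some $p_k<\mu_k$. Therefore
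$$E_t\Big(\sum_k\mu_k,Q\Big)\ge\Big(Q-\sum_kp_k\Big)(\psi-h)\ge\Big(Q-\sum_kp_k\Big)(\psi)=E_t\Big(\sum_kp_k,Q\Big).\qquad∎$$

## B Upper Bounds

From now on, $b=\rho/K$. An inequality involving $v,v^1,\dots,v^K$ is required to hold whenever $v\to_kv^k$ for all $k$. Relation (3) is preserved by positive scaling and by adding $\mathbf 1$. Also, if $v\to_kv'$, then
$$\|v\|\le\|v'\|+v'_k-v_k\le2\|v'\|.\tag{6}$$

### B.1 Reduction to the game

**Lemma B.1.** *Let $\Phi:\mathbb R_+^K\to[0,L]$ be $L$-Lipschitz and vanish on $\{\|v\|\ge1\}$. If $b\sum_k\Phi(v^k)\le\Phi(v)+\eta$ for some $\eta\ge0$, then*
$$\Phi(0)\,\omega_{K,\rho}(\varepsilon)\le\eta+L\varepsilon.$$

*Proof.* Take an instance as in Definition 3.3, with potentials $u=(u_1,\dots,u_K)$. Put $F=\Phi\circ u$ and $q^*=\max_kq_k$. If $\Pi_k(x,y)>0$, then $u(y)\to_ku(x)$, by (a) and the Lipschitz property of the other potentials.

For each $y$, let $x_k(y)$ maximize $F$ over $\{x:\Pi_k(x,y)>0\}$, with $x_k(y)=y$ if this set is empty. By (c), $F$ vanishes where $p_k<\mu_k$. Thus
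$$\rho\bar\mu(F)=b\sum_kp_k(F)\le\sum_yq^*(y)\,b\sum_kF(x_k(y))\le q^*(F)+\eta.$$
By (b), $u(y)=0$ wherever $q^*(y)<Q(y)$. Hence $q^*(F)=Q(F)-\Phi(0)M$, and so $\Phi(0)M\le\eta+(Q-\rho\bar\mu)(F)$. Lemma A.1, applied to $F/L$, bounds the last term by $L\varepsilon$. ∎

A *barrier of degree $a>0$* is a coordinatewise nonincreasing function $V:\mathbb R_+^K\setminus\{0\}\to(0,\infty)$ such that
$$V(sv)=s^{-a}V(v)\quad(s>0),\qquad b\sum_kV(v^k)\le V(v).$$

**Lemma B.2.** *(i) If $V$ is a barrier of degree $a$ and $C=\max_kV(e_k)/V(\mathbf 1)$, then for $\varepsilon\in(0,1]$,*
$$\omega_{K,\rho}(\varepsilon)\le(2C+\max\{1,a\})\,\varepsilon^{a/(1+a)}.$$

*(ii) Let $H:\mathbb R_+^K\setminus\{0\}\to\mathbb R$ be coordinatewise nondecreasing, with $H(sv)=H(v)+\log s$ and $\frac1K\sum_kH(v^k)\ge H(v)-\kappa$. Then $\omega_{K,1}(\varepsilon)\le(\kappa+o(1))/\log(1/\varepsilon)$.*

*Proof.* If $v,v'\ge\mathbf 1$, then $v'\le(1+\|v'-v\|)v$. It follows that, on $\{v\ge\mathbf 1\}$, the function $V$ is $aV(\mathbf 1)$-Lipschitz and $H$ is $1$-Lipschitz. Let $\delta\in(0,1]$.

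(i) Normalize $V(\mathbf 1)=1$, and set $\eta=C\delta^a$ and $\Phi(v)=(V(\mathbf 1+v/\delta)-\eta)_+$. If $v_k\ge1$, then $\mathbf 1+v/\delta\ge e_k/\delta$, so $\Phi(v)=0$. Moreover,
$$b\sum_k\Phi(v^k)\le V(\mathbf 1+v/\delta)\le\Phi(v)+\eta.$$
Lemma B.1 with $L=\max\{1,a\}/\delta$ gives $(1-\eta)\omega\le\eta+L\varepsilon$. Since $\omega\le1$, we get $\omega\le2\eta+L\varepsilon$. Take $\delta=\varepsilon^{1/(1+a)}$.

(ii) Normalize $\min_kH(e_k)=0$, so that $H(v)\ge\log\|v\|$. Since $v\to_kv$, we may replace $v^k$ by $v$ in the hypothesis whenever $H(v^k)>H(v)$. This yields $\frac1K\sum_k(H(v)-H(v^k))_+\le\kappa$. Hence $\Phi(v)=(\log(1/\delta)-H(\mathbf 1+v/\delta))_+$ satisfies Lemma B.1 with $\eta=\kappa$ and $L=1/\delta$, and
$$\big(\log(1/\delta)-H(\mathbf 1)\big)\,\omega\le\kappa+\varepsilon/\delta.$$
Take $\delta=\varepsilon\log(1/\varepsilon)$. ∎

### B.2 The barrier for three sources

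For $v\in\mathbb R_+^3\setminus\{0\}$, let $s_1\ge s_2\ge s_3$ be the three sums $v_i+v_j$, $i<j$, in decreasing order. They satisfy $s_1\le s_2+s_3$. Define
$$F_a(x,y)=x^{-a}+\max\{y,x/\varphi\}^{-a},\qquad V_a(v)=F_a(s_1,s_2).$$
The function $F_a$ is nonincreasing in both arguments. Thus $V_a$ is coordinatewise nonincreasing, and it is homogeneous of degree $-a$.

**Lemma B.3.** *For every $a>0$, we have $\sum_{k=1}^3V_a(v^k)\le(2+\varphi^a)V_a(v)$.*

*Proof.* Order the coordinates so that $s_k$ is the sum that omits $v_k$, and scale so that $s_1=1$. Then $x:=s_2\in[1/2,1]$ and $s_3\ge1-x$. A step $v\to_kv^k$ does not decrease the two sums that contain $v_k$. Consequently,
$$V_a(v^3)\le V_a(v),\qquad V_a(v^2)\le F_a(1,0)=1+\varphi^a,\qquad V_a(v^1)\le F_a(x,1-x).$$
We claim that
$$F_a(x,1-x)\le(1+\varphi^a)\max\{x,1/\varphi\}^{-a}.\tag{7}$$
For $x\ge1/\varphi$, this follows from $F_a(x,1-x)\le F_a(x,0)$. For $x<1/\varphi$, note that $x^{-a}+(1-x)^{-a}$ increases on $[1/2,1)$ and that $1-1/\varphi=\varphi^{-2}$. Hence
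$$F_a(x,1-x)\le x^{-a}+(1-x)^{-a}\le\varphi^a+\varphi^{2a},$$
which is (7). It follows that $V_a(v^1)+V_a(v^2)\le(1+\varphi^a)V_a(v)$. Adding the bound on $V_a(v^3)$ finishes the proof. ∎

### B.3 The largest contraction rate

**Lemma B.4.** *For $K\ge3$, there is a coordinatewise nondecreasing $N:\mathbb R_+^K\setminus\{0\}\to(0,\infty)$ with $N(sv)=sN(v)$ such that $v\to_kv'$ implies $N(v)\le\lambda_{K-1}N(v')$.*

*Proof.* Let $\lambda=\lambda_{K-1}$. For $\xi\in\mathbb R_+^K$ with ordered entries $\xi_{(1)}\ge\dots\ge\xi_{(K)}$, put
$$(A\xi)_k=\sum_{j\ne k}\xi_j-\xi_k,\qquad[\xi]=\max_j\lambda^{j-1}\xi_{(j)},\qquad N(v)=\inf\{[\xi]:\xi\ge0,\ A\xi\ge v\}.$$
Monotonicity and homogeneity are immediate. The value $N(v)$ is finite because $A\mathbf 1=(K-2)\mathbf 1$, and it is at least $\|v\|/K$.

Let $v\to_kv'$ and $d=\|v'-v\|$, and suppose that $A\xi\ge v'$. Put $\xi'=\xi+de_k$. Passing from $A\xi$ to $A\xi'$ lowers coordinate $k$ by $d$ and raises all others by $d$, so $A\xi'\ge v$. In particular, $(A\xi')_k\ge0$, which gives
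$$\xi'_k\le\sum_{j\ne k}\xi_j\le[\xi]\big(1+\lambda^{-1}+\dots+\lambda^{-(K-2)}\big)=\lambda[\xi].$$
Thus $\xi'_{(1)}\le\lambda[\xi]$. Only one entry has changed, so $\xi'_{(j+1)}\le\xi_{(j)}$ for all $j<K$. Hence $[\xi']\le\lambda[\xi]$, and we take the infimum over $\xi$. ∎

## C Lower Bounds

A *strategy from $v$* is a finite rooted tree whose nodes $x$ carry states $v(x)\in\mathbb R_+^K$, with state $v$ at the root. Every inner node $y$ has $K$ children, and its $k$th child $x$ satisfies $v(y)\to_kv(x)$. A node at depth $h$ has weight $\nu(x)=b^h$, which is the probability of reaching it.

A leaf is *successful* if $\|v(x)\|\le\delta$. Let $S(v,\delta)$ be the supremum of the total weight of the successful leaves. Then $\sigma(\delta)=S(e_1,\delta)$.

### C.1 From strategies to transport instances

**Lemma C.1.** *Let $\delta\in(0,1)$. Consider a strategy whose states lie in $[0,1]^K$ and whose root has norm one. Let its inner nodes have total weight $T$ and its successful leaves total weight $s>0$. For each $M\in(0,s/(T+s)]$, there is an instance with $\mathbb{PW}_1(\rho\bar\mu,Q)\le2\delta M$ and a set $Z$ with $Q(Z)=M$ such that:*

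*(i) there are plans, optimal at price one, with missed mass $M$;*

*(ii) for every $k$ and $\alpha\in(0,1]$, no optimal plan for $\mathbb{PW}_\alpha(\mu_k,Q)$ sends mass to $Z$ over a distance less than one.*

*Proof.* Give each edge $xy$ of the tree the length $\|v(x)-v(y)\|$. To each successful leaf $x$, attach a point $z_x$ by an edge of length $2\delta$. To $z_x$, attach a point $o_x$ by an edge of length one. Let $c$ be the path distance and $Z=\{z_x\}$.

Choose $\theta\in(0,1]$ with $\theta s/(T+\theta s)=M$. Place the following masses, and then divide them all by $T+\theta s$:

- The target has mass $\nu(y)$ at each inner node $y$, and mass $\theta\nu(x)$ at each $z_x$.
- Source $k$ has mass $\nu(y)$ at the $k$th child of each inner node $y$.
- One source $k$ with $v_k(\text{root})=1$ also has mass $1/b$ at the root.
- Every source has mass at least one at each $o_x$. These masses are chosen so that all sources have the same total, which is at least $T+\theta s$.

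Before normalization, $\rho\bar\mu=b\sum_k\mu_k$ has mass $\nu(x)$ at every node $x$ of the strategy. The pooled source can therefore serve the inner nodes in place and each $z_x$ from $x$. The normalized cost is $2\delta M$.

(i) Define $u=v$ on the strategy, $u(z_x)=0$ and $u(o_x)=\mathbf 1$. Each $u_k$ is $1$-Lipschitz with values in $[0,1]$. Let $\Pi_k$ send the mass of source $k$ at each $k$th child to the parent. Conditions (a)–(c) of Lemma A.1 hold with $t=1$. Each plan covers all inner nodes and none of $Z$.

(ii) Conditions (a)–(c) still hold if we complete $\Pi_k$ by serving each $z_x$ from $o_x$. A plan of mass one is thus optimal at price one, so all slopes of $\alpha\mapsto\mathbb{PW}_\alpha(\mu_k,Q)$ are at most one. Hence any optimal plan $\Pi'$ for $\mathbb{PW}_\alpha$ has a potential $u'$ with values in $[0,1]$. Let $p',q'$ be its marginals, and set
$$D=u'-u_k,\qquad B=\{D>0\}.$$
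By (a), $D(x)\ge D(y)$ if $\Pi'(x,y)>0$, and $D(x)\le D(y)$ if $\Pi_k(x,y)>0$. On $B$ we have $u'>0$ and $u_k<1$, so $q'=Q$ and $p_k=\mu_k$ there. Therefore
$$Q(B)=q'(B)\le p'(B)\le\mu_k(B)=p_k(B)\le q_k(B)\le Q(B),$$
and equality holds throughout. From $q_k(B)=Q(B)$, we get $B\cap Z=\emptyset$. From $q'(B)=p'(B)$, we get that $\Pi'$ sends no mass from $B$ to its complement.

Suppose that $\Pi'(x',z_x)>0$ and $c(x',z_x)<1$. Then $x'$ is a node of the strategy, and $u_k(x')\le c(x',x)+\delta<c(x',z_x)$. By (a), $u'(x')\ge c(x',z_x)$. Thus $x'\in B$ and $z_x\notin B$, a contradiction. ∎

If $\rho$ and $\theta$ are rational, all masses can be taken rational. Then $Q$ and the normalized sources are empirical distributions with repeated samples, and the $\beta_k$ are equal.

### C.2 Explicit strategies

Fix $2\le m<K$ and write $\lambda=\lambda_m$. Let $v^*$ have coordinates $v^*_j=\lambda^{-1}+\dots+\lambda^{-j}$ for $j\le m$, and zero otherwise. Then $\|v^*\|=v^*_m=1$.

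Start from $v^*$, and suppose that the current state is a permutation of $\tau v^*$. If a positive coordinate is drawn, keep the state. If a zero coordinate is drawn, raise it to $\tau/\lambda$ and lower each of the $m$ positive coordinates by $\tau/\lambda$. We call this an *advance*. Since $v_j^*-1/\lambda=v^*_{j-1}/\lambda$, with $v_0^*=0$, the new state is a permutation of $(\tau/\lambda)v^*$.

Stop after $n$ advances, or after a large fixed number of rounds, and take $\delta=\lambda^{-n}$. All states lie in $[0,1]^K$. As the round limit grows,
$$s\to\Big(\frac{(K-m)b}{1-mb}\Big)^n=r_m^{-n}.\tag{8}$$
For $\rho=1$, this limit equals one, and $T$ is the expected number of rounds, so that $T\le nK/(K-m)$.

For $m=K-1$, the instance can be placed on the real line. Exactly one coordinate is zero, so the state of a node depends only on its number of advances, or equivalently on its distance from the root. Map each point of the instance to its distance from the root. Edge lengths are preserved, and the potentials remain well defined and $1$-Lipschitz. The proof of Lemma C.1 then applies unchanged.

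## D Proofs of Theorems 3.4–3.6 and Corollary 4.1

### D.1 Proof of Theorem 3.5

**The exponent exists.** Let $\rho<1$. The function $S$ is symmetric in the coordinates, and $S(\tau v,\tau\delta)=S(v,\delta)$. Joining strategies under a common root gives
$$b\sum_kS(v^k,\delta)\le S(v,\delta).\tag{9}$$
It is also nonincreasing in $v$. Indeed, suppose that $\hat v\le v$ and that $v\to_kv'$ has length $d$. Set $\hat v'_k=\hat v_k+d$ and $\hat v'_j=(\hat v_j-d)_+$ for $j\ne k$. Then $\hat v\to_k\hat v'$ and $\hat v'\le v'$, so any strategy from $v$ can be imitated from $\hat v$.

We have $\|v\|e_k\le v\le\|v\|\mathbf 1$ for some $k$, and $\mathbf 1\to_12e_1$. Hence, for $v\neq0$,
$$b\,\sigma\Big(\frac{\delta}{2\|v\|}\Big)\le S(v,\delta)\le\sigma\Big(\frac\delta{\|v\|}\Big).\tag{10}$$
Together with (8), this gives $\sigma(\lambda_m^{-n})\ge r_m^{-n}$. For $\delta,\delta'\in(0,1)$, we claim that
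$$b\,\sigma(\delta)\,\sigma(\delta'/2)\le\sigma(\delta\delta')\le\sigma(\delta)\,\sigma(2\delta').\tag{11}$$
For the first inequality, append a strategy to each leaf of norm at most $\delta$ and use (10). For the second, cut a strategy at the first nodes of norm at most $\delta$. These nodes have total weight at most $\sigma(\delta)$, and their norms exceed $\delta/2$ by (6). Apply (10) to their subtrees.

By (11), the function $\delta\mapsto\sigma(2\delta)$ is submultiplicative on $(0,1/2)$, and $\delta\mapsto b\sigma(\delta/2)$ is supermultiplicative there. Both are positive and monotone. By Fekete's lemma, $a=\lim_{\delta\to0}\log\sigma(\delta)/\log\delta$ exists, and $a\le\log r_m/\log\lambda_m$. Evaluating the two functions at $\delta^n$ and taking $n$th roots gives
$$b\,\sigma(\delta/2)\le\delta^a\le\sigma(2\delta).$$
Thus $\sigma(\delta)\asymp\delta^a$.

**Barriers bound the exponent.** Let $V$ be a barrier of degree $a'$. Induction on a strategy from $\mathbf 1$ gives $V(\mathbf 1)\ge\sum_{x\text{ leaf}}\nu(x)V(v(x))$. At successful leaves, $V(v(x))\ge\delta^{-a'}V(\mathbf 1)$. Hence $S(\mathbf 1,\delta)\le\delta^{a'}$, and (10) gives $a\ge a'$. By Lemma B.4, $N^{-a'}$ is a barrier when $\lambda_{K-1}^{a'}=1/\rho$. This proves (4).

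**Upper bound on $\omega$.** Let $V(v)=\liminf_{\delta\to0}\delta^{-a}S(v,\delta)$. By (10), this function is finite and positive. It is nonincreasing and homogeneous of degree $-a$, and (9) makes it a barrier. Lemma B.2(i) gives $\omega=O(\varepsilon^{a/(1+a)})$.

**Lower bound on $\omega$.** Take a strategy from $e_1$ whose successful leaves have weight at least $\frac{1+\rho}2\sigma(\delta)$. On each branch, replace the first node of norm greater than one by a leaf that carries its parent's state. The replaced nodes have total weight at most $\rho$, because the root is not among them and none is a descendant of another. By (10), the successful weight lost is at most $\rho\sigma(\delta)$.

The new strategy lies in $[0,1]^K$ and has
$$s\ge\tfrac{1-\rho}2\,\sigma(\delta),\qquad T\le\tfrac1{1-\rho}.$$
Lemma C.1 therefore applies with $M=c_0\delta^a$, for a constant $c_0=c_0(K,\rho)\in(0,1/2]$. Taking $\delta=\varepsilon^{1/(1+a)}$ gives $2\delta M\le\varepsilon$. This completes (i).

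**The case $\rho=1$.** The upper bound in (5) is Lemma B.2(ii) with $H=\log N$. For the lower bound, apply Lemma C.1 to the strategy of Section C.2 with $n=\lceil\log(2/\varepsilon)/\log\lambda_m\rceil$, and let the round limit grow. This gives
$$\omega_{K,1}(\varepsilon)\ge\frac1{1+nK/(K-m)},$$
which proves (ii). ∎

### D.2 Proof of Theorem 3.4

(i) For $K=2$, no step (3) decreases $v_1+v_2$. Lemma B.1 with $\Phi(v)=(1-v_1-v_2)_+$, $L=2$ and $\eta=0$ gives the upper bound.

For equality, let $M=2\varepsilon\le\rho/(2+\rho)$. The target has mass $M$ at $0$ and mass $1-M$ at $1$. Source 1 has mass $2/\rho$ at $1$. Source 2 has mass $2M/\rho\le1-M$ at $1/2$ and mass $2/\rho$ at $2$. The measure $\rho\bar\mu$ can be transported to the target at cost $M/2=\varepsilon$.

Let source 1 serve the target at $1$, and let source 2 send its mass at $1/2$ to $1$. At the points $(0,\frac12,1,2)$, the potentials $(0,\frac12,1,1)$ and $(0,\frac12,0,1)$ certify optimality at price one. Both plans miss the point $0$.

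(ii) The two sides of Lemma B.3 are equal at $a=0$. Comparing their derivatives there gives
$$\frac13\sum_kH(v^k)\ge H(v)-\frac{\log\varphi}3,\qquad\text{where } H(v)=\frac12\log\big(s_1\max\{s_2,s_1/\varphi\}\big).$$
Lemma B.2(ii) yields the upper bound. The lower bound is (5) with $m=2$.

(iii) If $\varphi^a=3/\rho-2$, then $b(2+\varphi^a)=1$, so $V_a$ is a barrier by Lemma B.3. Hence $a(3,\rho)\ge\log r/\log\varphi$. The reverse inequality is (4), since $r_2=r$. Theorem 3.5(i) now gives the rate.

By (8), the strategy of Section C.2 with $m=2$ has $s\asymp\delta^a$ for $\delta=\varphi^{-n}$ and a large enough round limit. It therefore attains this rate, as well as the one in (ii). Since $m=K-1$, the instances lie on the real line. ∎

### D.3 Proofs of Theorem 3.6 and Corollary 4.1

All lower bounds for $K\ge3$ were obtained from Lemma C.1. Part (ii) of that lemma and the remark after it give Theorem 3.6, after an arbitrarily small decrease of $\theta$ to make it rational.

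By (6), $V(v)=\|v\|^{-a_0}$ is a barrier for every $K$, with $C=1$. Lemma B.2(i) gives the inequality in Corollary 4.1. The exponent is optimal by Theorem 3.5(i), because $a(K,\rho)\to a_0$ as $K\to\infty$. ∎
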